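# Can Open Weights Be Laundered? Polynomial-Time Tracing of White-Box Coalitions for Smooth Networks under a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Hosts that receive fingerprinted copies of a model can compare, merge, fine-tune or distill them. We give a polynomial-time fingerprinting scheme whose guarantee places no restriction on such computation. We assume a Gaussian prior on the weights and a Jacobian that is stable, on average, under weight noise. The pirate service must be stateless and within squared distance $\beta$ of the owner's output distributions.

With distortion $\alpha\le\beta$ per copy, the scheme traces one of $K$ colluders among $N$ hosts from $O(K^2\ln(N/\delta)/\alpha)$ sampled answers to ordinary prompts. It accuses an innocent host with probability at most $\delta$. It misses with small constant probability when the model's description length, at a coarser accuracy $\rho$, exceeds $\rho K^2\ln(N/\delta)/\alpha$, up to a logarithmic factor and an additive term that depend only on smoothness and accuracy. For smooth fully connected networks of fixed depth, $\rho=O(\sqrt\beta)$ at every width.

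For large coalitions and small $\delta$, this coalition size is within a logarithmic factor of what any scheme, however inefficient, achieves at tolerance $16\rho$. The main step is a dimension-free theorem showing that a model that is hard to describe has, with high probability, a Jacobian of high effective rank.

## 1. Introduction and Motivation - Why White-Box Coalitions?

### 1.1. Era of Open Weights

The Open, Monetizable, and Loyal (OML) program of Cheng et al. (2024) asks how an owner can distribute weights and still be paid. In OML 1.0, each host receives a marked copy and forfeits its collateral if that copy is found behind an unlicensed service. The authors leave open the *fingerprint capacity* of a model: how much can be embedded against a host that knows the scheme, holds the weights, and only has to preserve quality?

We study the coalition form of this question. How many colluding hosts can be traced, and can an efficient platform approach that number?

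### 1.2. Fingerprinting Landscape

- **Secret prompts.** Cheng et al. (2024) and Nasery et al. (2025) plant key-response pairs. Given the marking assumption of Boneh & Shaw (1998), $O(K^2\ln(N/\delta))$ marks suffice (Tardos, 2008). That assumption says that marks shared by all colluders survive. A coalition that distills its copies need not respect it.

- **Gaussian marks.** Additive Gaussian fingerprints on a Gaussian vector in $\mathbb R^d$ resist order $\sqrt{d/\ln N}$ colluders (Kilian et al., 1998), which is essentially optimal (Ergun et al., 1999). The pirate must output a nearby vector, whereas a useful pirate model can have unrelated weights.

- **Weight watermarks.** Christ et al. (2024) perturb output biases. They prove detection from text when the attacker alters only those biases. Block et al. (2025) detect Gaussian weight noise with a gradient test. Recent work treats particular watermark families or attacks (Scharff et al., 2026; Shekhar et al., 2026).

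We know of no earlier efficient scheme for general smooth architectures with a tracing guarantee against arbitrary white-box coalitions.

### 1.3. New Result: Hard to Describe Implies Efficiently Traceable

Under a Gaussian prior, average smoothness and a stateless pirate service, we prove three things.

1. A Jacobian of high effective rank gives an efficient black-box tracer.
2. A model with large description length has such a Jacobian, with high probability.
3. For large coalitions and small false-accusation probability, no scheme protects a model with small description length.

Together they compare one explicit scheme with every possible scheme, at the cost of a smaller tolerance (Corollary 3.3).

The second step is the main new ingredient. The first builds on the Gaussian tests above, on water-filling (Moulin & Mihçak, 2004), and on score attacks (Dwork et al., 2015; Cai et al., 2023). The third adapts the noise attacks of Ergun et al. (1999) and Bun et al. (2014).

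## 2. Introducing the White-Box Tracing Problem

### 2.1. Overview of the Setting

Prompts $x$ come from a samplable distribution $\mathcal D$ with finite, possibly exponentially large, support. Answers are tokens in $[V]$. A *model* maps each prompt to a probability vector. It is thus a point in the finite-dimensional space $\mathcal H$ with norm
$$\|f\|^2=\mathbb E_{x\sim\mathcal D}|f(x)|^2 .$$
By Pinsker's inequality, the squared distance between two models is at most their average KL divergence.

An *architecture* maps weights $w\in\mathbb R^d$ to a model $F(w):x\mapsto p_w(x)$. We assume the probabilities $p_w(a|x)$ are positive and locally Lipschitz in $w$. The Jacobian is $\nabla F(w):\mathbb R^d\to\mathcal H$.

The owner's weights are $w\sim N(0,I_d)$. This prior represents the hosts' uncertainty, and all probabilities include the draw of $w$.

### 2.2. Properties of the Model

**Smoothness.** Let
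$$\Gamma(w,x)=\sum_a\frac{|\nabla_wp_w(a|x)|^2}{p_w(a|x)},\qquad \Lambda=(\mathbb E\,\Gamma^2)^{1/2},$$
and assume $0<\Lambda<\infty$. Then $\|\nabla_wp_w(x)\|_{HS}^2\le\Gamma$, so $\mathbb E\|\nabla F(w)\|_{HS}^2\le\Lambda$.

For $s\in\{1,\frac12,\frac13,\dots\}$, write
$$w=u+\sqrt s\,\zeta,\qquad w'=u+\sqrt s\,\zeta',\tag{1}$$
where $u\sim N(0,(1-s)I)$ and $\zeta,\zeta'\sim N(0,I)$ are independent. Define
$$\omega(s)=\mathbb E\|\nabla F(w)-\nabla F(w')\|_{HS}^2 .$$
We call $s$ *admissible for $\beta$* if $s\,\omega(s)\le\beta$. Our results are informative when $\beta/s$ is small.

For smooth fully connected networks of fixed depth, $\Lambda=O(1)$ and $\omega(s)=O(s)$ at every width (Proposition D.1). For $\beta\le1$, one can then take $\beta/s=O(\sqrt\beta)$.

**Description length.** Let
$$H(w,\rho)=-\ln\Pr_{\tilde w\sim N(0,I)}\big[\|F(\tilde w)-F(w)\|^2\le\rho\big].$$
This measures how hard the model is to obtain without a license. If $H(w,\rho)\le h$, then $O(e^h)$ draws from the prior are likely to include a $\rho$-accurate model. Least squares then selects an $O(\rho)$-accurate one from $O((h+1)/\rho)$ labelled examples.

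### 2.3. Threat Model and Criteria

**Threat model.** The platform is trusted. A nonempty coalition $S\subseteq[N]$ receives the weights of its copies and $m$ independent labelled examples $(x,a)$, with $x\sim\mathcal D$ and $a\sim p_w(x)$. It knows the architecture, the prior, $\mathcal D$ and the scheme.

With unlimited computation, it chooses a pirate model $P$ of any form. The service answers each prompt $x$ with an independent sample from $P(x)$. It is *$\beta$-useful* if $\|P-F(w)\|^2\le\beta$, and we call $\beta$ the *tolerance*.

**Criteria.**

- **Distortion $\alpha$.** Each copy has expected squared distance at most $\alpha$ from $F(w)$.
- **False accusation $\delta$.** For every coalition, a host outside it is accused with probability at most $\delta$.
- **Miss probability $\eta$.** For every coalition of size at most $K$, the probability that $P$ is $\beta$-useful and no member is accused is at most $\eta$.

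## 3. Tracing in Theory - Main Results

Fix $\eta\in(0,1)$. Throughout, $C$ is a sufficiently large constant depending only on $\eta$. We write $L=\ln(N/\delta)$ and assume $L\ge1$.

**Theorem 3.1 (Efficient tracing).** *In the setting of Section 2, let $0<\alpha\le\beta$ and let $s$ be admissible for $\beta$. Put*
$$\rho=\frac{C\beta}{s},\qquad \ell=\ln\Big(2+\frac\Lambda\beta\Big),\qquad h=C\ell\Big(\frac{\rho K^2L}{\alpha}+m\Lambda+\frac\Lambda\beta\Big).$$
*The scheme of Section 4 has distortion $\alpha$ and false accusation $\delta$. It makes at most $CK^2L/\alpha$ queries, all drawn from $\mathcal D$. For every coalition of size at most $K$ with $m$ examples,*
$$\Pr\big[H(w,\rho)\ge h,\ P\text{ is }\beta\text{-useful, and no member is accused}\big]\le\eta .$$
*Its running time is polynomial in $d,V,N,K,m,L,\Lambda$ and $1/\alpha$.*

Time counts real operations, samples, and evaluations of $p_w(x)$ and its Jacobian. The scheme also uses one $d\times d$ eigendecomposition. The parameter count $d$ does not appear in $h$ or in the number of queries.

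**Theorem 3.2 (Limit for every scheme).** *Let $K\ge10$, $N\ge2K$, $\delta\le\eta$, $N/\delta\ge4(K/\eta)^4$ and $0<\alpha\le\beta/C$. Suppose some scheme has distortion $\alpha$, false accusation $\delta$, and miss probability $\eta$ at tolerance $\beta$ against $K$ colluders with no examples. Then*
$$\Pr\Big[H(w,\beta/16)\le\frac{\beta K^2L}{C\alpha}\Big]\le6\eta .$$

The scheme in Theorem 3.2 may use backdoors, change the architecture, obfuscate the copies, inspect all of $P$, and take unlimited time.

**Corollary 3.3 (One scheme competes with all).** *Take $\alpha,\beta,s,\rho,\ell$ as in Theorem 3.1. Take $K,N,\delta$ as in Theorem 3.2, with $K^2\ge C^2\ell\Lambda/\rho$, and let $m=0$. Suppose any scheme with distortion $\alpha$ and false accusation $\delta$ has miss probability $\eta$ against $K$ colluders at tolerance $16\rho$.*

*Then the polynomial-time scheme, with the same $\alpha,N,\delta$, has miss probability $7\eta$ against $\lfloor K/(C\sqrt\ell)\rfloor$ colluders at tolerance $\beta$.*

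The link between the global quantity $H$ and a computable local quantity is the next theorem. Let $\mathrm{tail}_r(w)$ be the sum of the squared singular values of $\nabla F(w)$ after the $r$ largest.

**Theorem 3.4 (Description length is visible locally).** *Let $w\sim N(0,I_d)$, let $\varepsilon>0$ satisfy $\omega(s)\le\varepsilon$, and let $r\ge\Lambda/\varepsilon$ be an integer. For all $\rho>0$ and $h\ge2$,*
$$\Pr\big[\mathrm{tail}_r(w)\le\varepsilon,\ H(w,\rho)\ge h\big]\le\frac{2\big(1+r\ln(1+\Lambda/\varepsilon)\big)}{sh}+\frac{160\,\varepsilon}{\rho}.$$

The leading singular directions may rotate with $w$, and the Jacobian may have high rank elsewhere.

Earlier relations between rank and entropy do not give this statement. Quantitative Sard theorems have dimension-dependent constants (Yomdin, 1983). The expansion of Clarke & Barron (1990) is asymptotic at fixed dimension. Bayesian Cramér–Rao bounds (Aras et al., 2019) use Fisher information averaged over the prior, which can have full rank when every Jacobian has low rank.

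## 4. Tracing in Practice - The Construction

The platform adds noise so that the change in the outputs is spread over many directions. It computes those directions at a nearby random point, which keeps them independent of the Gaussian variable that carries the fingerprint.

**Parameters.** Set $M=100/\eta$, $b=200M\beta$, $\kappa=\sqrt{\alpha/(4b)}$, $\sigma=\sin\kappa$, and
$$r=\Big\lceil2000M\Big(\frac{K^2L}{\sigma^2}+ms\Lambda\Big)\Big\rceil,\quad Q=\Big\lceil\frac{12800MK^2L}{\sigma^2b}\Big\rceil,\quad n=\Big\lceil d\Big(\frac{\Lambda r}{\beta}\Big)^2\Big\rceil .$$
Since $\sigma^2b\ge\alpha/8$, we have $r=O(\beta K^2L/\alpha+ms\Lambda)$ and $Q=O(K^2L/\alpha)$.

**OML formatting.** Let $\xi,\xi',\zeta',z_1,\dots,z_N$ be fresh standard Gaussian vectors in $\mathbb R^d$.

1. Set $u=(1-s)w+\sqrt{s(1-s)}\,\xi$, $\zeta=(w-u)/\sqrt s$ and $w'=u+\sqrt s\,\zeta'$. These have the joint law (1).
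2. Let $J=\nabla F(w')$, and let $J_x$ be its block at prompt $x$. Estimate $\Sigma=J^*J$ by the average $\hat\Sigma$ of $J_x^\top J_x$ over $n$ prompts from $\mathcal D$.
3. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $s\hat\Sigma$. If $\sum_j\mu_j<b$, set $B=0$ and $d_{\rm eff}=0$. Otherwise take the least $\theta$ with $\sum_j\min(\mu_j,\theta)=b$, and set $d_{\rm eff}=b/\theta$. Let $B$ have the eigenvectors of $\hat\Sigma$ and the eigenvalues $\min(1,\sqrt{\theta/\mu_j})$.
4. Put $\tilde B=\sqrt{I-B^2}$, $g=B\zeta+\tilde B\xi'$ and $g_i=g\cos\kappa+z_i\sin\kappa$. Host $i$ receives
$$w_i=w+\sqrt s\,B(g_i-g).$$

**Verification and usage.** Hosts run their copies in the original architecture. To audit a service, draw $x_1,\dots,x_Q$ from $\mathcal D$ and collect the answers $a_q$. With $\mathbf 1_a$ the one-hot vector of $a$, compute
$$v=\frac{\sqrt s}{Q}\,B\sum_{q=1}^QJ_{x_q}^\top\big(\mathbf 1_{a_q}-p_w(x_q)\big).$$
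Accuse every host $i$ with $\langle v,z_i\rangle>\sqrt{2L}\,|v|$.

**Summary.** Hosts incur no inference overhead, and there are no secret prompts to filter. The platform never computes $H$. It can check the sufficient condition $d_{\rm eff}\ge r$ before release (Proposition A.1).

## 5. Alternative Views

### 5.1. Necessity: Is a Prior Needed?

Some uncertainty is necessary, since a host that already knows $w$ can serve $F(w)$ without using its copy. The Gaussian form is a modelling assumption, which we do not prove for trained networks.

The tracing analysis in Proposition A.1 needs less. It applies whenever $w=u+\sqrt s\,\zeta$, where $u$ has any law, is known to the platform, and is independent of the standard Gaussian $\zeta$. One then computes $\Lambda$ and $\omega$ under that law. The coalition may know $u$.

### 5.2. Feasibility: What Remains Open?

- **Tolerance.** Corollary 3.3 compares tolerance $\beta$ with tolerance $16\rho$. We do not prove optimality at equal tolerances.
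- **Service model.** We do not treat stateful services. Greedy decoding is covered only if the resulting model is $\beta$-useful.
- **Error rates.** The cost is logarithmic in $1/\delta$ but polynomial in $1/\eta$. The constants are large, and we report no experiments.
- **Utility.** Distortion is bounded in expected squared distance. We do not bound the cross-entropy of the copies.

## 6. Conclusion

For smooth networks with a Gaussian prior, a model that is hard to describe can be fingerprinted efficiently against coalitions with full access to their copies. Tracing a sufficiently accurate stateless service needs only ordinary queries. Closing the tolerance gap and testing the assumptions on trained models are the next steps toward using this guarantee in OML.

## A. Security Analysis

We use three standard facts (see Boucheron et al., 2013). Here $Y$ is standard Gaussian and $f$ is locally Lipschitz.

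- **Poincaré.** $\mathbb E\|f(Y)-\mathbb Ef(Y)\|^2\le\mathbb E\|\nabla f(Y)\|_{HS}^2$.
- **Log-Sobolev.** For scalar $f>0$, $\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef\le\frac12\mathbb E[|\nabla f|^2/f]$.
- **Change of measure.** If an event has probability at most $e^{-a}$, with $a>0$, under the product of the marginals of $(X,Y)$, then its joint probability is at most $(I(X;Y)+\ln2)/a$.

**Proposition A.1.** *Let $\alpha\le\beta$ and let $s$ be admissible for $\beta$. The scheme has distortion $\alpha$ and false accusation $\delta$. For every coalition of size at most $K$ with $m$ examples,*
$$\Pr[d_{\rm eff}\ge r,\ P\text{ is }\beta\text{-useful, and no member is accused}]\le8/M .$$

The coalition cannot separate $g$ from the average of its own noise. Its error therefore correlates with that noise.

*Proof of Proposition A.1.* Let $\tilde g=\tilde B\zeta-B\xi'$ and $U=(u,w',\hat\Sigma,\tilde g)$. The triple $(u,w',\hat\Sigma)$ is independent of $(\zeta,\xi')$, and the map $(\zeta,\xi')\mapsto(g,\tilde g)$ is orthogonal. Hence, given $U$, the vectors $g,z_1,\dots,z_N$ are independent standard Gaussians, and
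$$w=u+\sqrt s(Bg+\tilde B\tilde g),\qquad w_i=u+\sqrt s(Bg_i+\tilde B\tilde g).$$

Put $A=\sqrt sJB$, and let $\|\cdot\|_1$ denote the trace norm. Since $\|J_x^\top J_x\|_{HS}\le\Gamma(w',x)$,
$$\mathbb E\|\hat\Sigma-\Sigma\|_1\le\Lambda\sqrt{d/n}\le\beta/r .$$
Thus $\mathbb E\|A\|_{HS}^2\le b+\beta$. Moreover, the event
$$\mathcal E=\{s\|\hat\Sigma-\Sigma\|_1\le b/(10r)\}$$
fails with probability at most $1/M$.

**Distortion.** Join $g$ to $g_i$ by the path $g\cos\phi+z_i\sin\phi$, for $0\le\phi\le\kappa$. Given $U$, its position and velocity at each $\phi$ are independent standard Gaussians. Minkowski's inequality gives
$$\mathbb E\|F(w_i)-F(w)\|^2\le\kappa^2s\,\mathbb E\|\nabla F(w)B\|_{HS}^2\le2\kappa^2\big(b+\beta+s\omega(s)\big)\le\alpha .$$

**False accusation.** For $i\notin S$, the vector $z_i$ is independent of $v$. So $i$ is accused with probability at most $e^{-L}=\delta/N$. A union bound gives $\delta$.

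**The score identity.** Let $k=|S|$ and $Z=\sum_{i\in S}z_i$. Give the coalition the larger view $\mathcal V=(U,(g_i)_{i\in S})$, in addition to its examples. Define
$$t=\frac{\sigma}{\sqrt{k\cos^2\kappa+\sigma^2}},\qquad Y=t\,(g-Z\cot\kappa).$$
Then $t\le1$ and $t^{-2}\le K/\sigma^2$.

Given $U$, the vector $Y$ is standard Gaussian and uncorrelated with each $g_i$, $i\in S$. It is therefore independent of $\mathcal V$. Also, $g-tY$ is a fixed multiple of $\sum_{i\in S}g_i$. Hence $w=\bar w+t\sqrt sBY$, where $\bar w$ is determined by $\mathcal V$.

Write
$$F(w)=\mathbb E[F(w)\mid\mathcal V]+tAY+R.$$
As a function of $Y$, the remainder $R$ has mean zero and gradient $t\sqrt s(\nabla F(w)-J)B$. Poincaré gives
$$\mathbb E\|R\|^2\le t^2s\,\omega(s)\le t^2\beta .$$

Let $e=P-F(w)$ and $e_0=P-\mathbb E[F(w)\mid\mathcal V]$, so that $e=e_0-tAY-R$. Since $Z=(g-Y/t)\tan\kappa$,
$$\langle A^*e,Z\rangle=\tan\kappa\Big(\|AY\|^2+\langle e,Ag\rangle+\frac{\langle R,AY\rangle}{t}-\frac{\langle e_0,AY\rangle}{t}\Big).\tag{2}$$

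**Bounding the terms.** Work on $\mathcal E\cap\{d_{\rm eff}\ge r\}$, an event determined by $U$. There,
$$0.9b\le\operatorname{tr}A^*A\le1.1b,\qquad\|A^*A\|_{op}\le1.1b/r .$$
For a standard Gaussian $X$, the variance of $\|AX\|^2$ is at most $2.42b^2/r$. By Chebyshev's and Markov's inequalities, outside probability $4/M$,
$$b/2\le\|AY\|^2\le2b,\quad\|Ag\|^2\le2b,\quad\|AZ\|^2\le2Kb,\quad\|R\|^2\le Mt^2\beta .$$
If $P$ is $\beta$-useful, the second and third terms in (2) are each at most $\sqrt{2M\beta b}=b/10$ in absolute value. Also $\|e_0\|\le2\sqrt b$, so $|A^*e_0|\le3b/\sqrt r$.

The examples reveal some information about $Y$. Given $\mathcal V$, apply log-Sobolev to the likelihood of each possible sample, as a function of $Y$, and sum over samples. The $m$ score vectors are independent and centered given $w$, so
$$I(Y;\mathcal V,P)\le I(Y;\text{examples}\mid\mathcal V)\le\tfrac12mt^2s\Lambda .$$

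Let $a^2=M(mt^2s\Lambda+2)$. Under the product of the marginals, the event $\langle A^*e_0,Y\rangle>a|A^*e_0|$ has probability at most $e^{-a^2/2}$. By change of measure, its true probability is at most $1/M$. Outside it, since $a^2/t^2\le r/1000$,
$$\langle e_0,AY\rangle/t\le3b/\sqrt{1000}\le b/10 .$$
Substituting in (2) gives
$$\langle A^*e,Z\rangle\ge\sigma b/5.\tag{3}$$

**The audit.** Condition on everything before the audit. Then $v$ is an average of $Q$ independent vectors with mean $A^*e$. Since $|\mathbf 1_a-p|^2\le2$,
$$\mathbb E|v-A^*e|^2\le4b/Q,\qquad\mathbb E\langle v-A^*e,Z\rangle^2\le4Kb/Q .$$
Outside probability $2/M$, neither square exceeds $M$ times its bound. Usefulness also gives $|A^*e|\le b/\sqrt r$.

If no member is accused, then $\langle v,Z\rangle\le K\sqrt{2L}\,|v|$. Combining this with (3),
$$\frac{\sigma b}{5}\le K\sqrt{2L}\Big(\frac b{\sqrt r}+4\sqrt{\frac{Mb}{Q}}\Big)\le\frac{\sigma b}{10},$$
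a contradiction. The excluded events, including the failure of $\mathcal E$, have total probability at most $8/M$. ∎

## B. From Description Length to Effective Rank

We observe the model through a Gaussian channel and bound the mutual information in two ways. Low local rank makes it small, and large description length makes it large.

*Proof of Theorem 3.4.* Let $\chi$ be the indicator of $\mathrm{tail}_r(w)\le\varepsilon$. Fix $f_\infty\in\mathcal H$ at squared distance more than $\rho$ from every model. Set $G(w)=F(w)$ if $\chi=1$, and $G(w)=f_\infty$ otherwise. With $\xi$ an independent standard Gaussian in $\mathcal H$, put
$$y=\sqrt\lambda\,G(w)+\xi,\qquad\lambda=8h/\rho .$$

**Step 1: reduce to local information.** This is Han's inequality. Write $w=\sqrt s\sum_{j=1}^{1/s}\zeta_j$ with independent standard Gaussians $\zeta_j$. By independence and symmetry,
$$I(w;y)=\sum_jI(\zeta_j;y\mid\zeta_{<j})\le\sum_jI(\zeta_j;y\mid\zeta_{\ne j})=\frac1sI(w;y\mid u).$$
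Given $u$, the vector $w'$ is independent of $(w,y)$. Since $\chi$ is a single bit,
$$I(w;y)\le\frac1s\big(\ln2+I(w;y\mid u,w',\chi)\big).\tag{4}$$

**Step 2: control the local fluctuation.** Let $J=\nabla F(w')$ and $\Delta=F(w)-\mathbb E[F(w)\mid u]$. Poincaré in $\zeta$ gives
$$\mathbb E\|\Delta\|^2\le s\Lambda,\qquad\mathbb E\|\Delta-\sqrt sJ\zeta\|^2\le s\,\omega(s)\le s\varepsilon .$$

Let $\Pi$ project onto the leading $2r$ left singular vectors of $J$, or onto its range if the rank is smaller. Put $X=\|(I-\Pi)J\zeta\|^2$ and $T=\mathrm{tail}_r(w')$.

Every squared singular value after the first $2r$ is at most $T/r$. So, given $(u,w')$, the variable $X$ has mean $\bar X\le T$ and variance at most $2T^2/r$. If $T=0$ then $X=0$. Otherwise,
$$X\le2T+\frac{(X-\bar X)^2}{4T}.$$

The square root of $\mathrm{tail}_r$ is the Hilbert–Schmidt distance from the Jacobian to the operators of rank at most $r$. Therefore
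$$\chi T\le2\varepsilon+2\|\nabla F(w)-J\|_{HS}^2,$$
and $\mathbb E[\chi T]\le4\varepsilon$. It follows that $\mathbb E[\chi X]\le8\varepsilon+\Lambda/(2r)\le8.5\varepsilon$. Hence
$$\mathbb E\big[\chi\|(I-\Pi)\Delta\|^2\big]\le19s\varepsilon.\tag{5}$$

**Step 3: upper bound.** The conditional information in (4) is at most the expected KL divergence from $N(\sqrt\lambda G(w),I)$ to any law determined by $(u,w',\chi)$.

For $\chi=0$, choose $N(\sqrt\lambda f_\infty,I)$, which gives divergence zero. For $\chi=1$, choose
$$N\big(\sqrt\lambda\,\mathbb E[F(w)\mid u],\ I+(\Lambda/\varepsilon)\Pi\big).$$
The divergence is then at most
$$r\ln(1+\Lambda/\varepsilon)+\frac\lambda2\Big(\|(I-\Pi)\Delta\|^2+\frac\varepsilon\Lambda\|\Delta\|^2\Big).$$
Together with (4) and (5), this gives
$$I(w;y)\le\frac{1+r\ln(1+\Lambda/\varepsilon)}{s}+10\lambda\varepsilon.\tag{6}$$

**Step 4: lower bound.** We use an argument of Haussler & Opper (1997). Let $q_w$ be the density of $y$ given $w$. Put $q=\mathbb E_{\tilde w}q_{\tilde w}$ and $\psi=\mathbb E_{\tilde w}\sqrt{q_{\tilde w}}$. Then
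$$-I(w;y)=\mathbb E\ln\frac{q(y)}{\psi(y)\sqrt{q_w(y)}}+\mathbb E\ln\frac{\psi(y)}{\sqrt{q_w(y)}} .$$
The first ratio has mean one, so the first term is at most zero. Apply Jensen's inequality to the second term, conditionally on $w$. This gives $I(w;y)\ge\mathbb E\,\Phi(w)$, where
$$\Phi(w)=-\ln\int\psi\sqrt{q_w}=-\ln\mathbb E_{\tilde w}\,e^{-\lambda\|G(\tilde w)-G(w)\|^2/8}\ge0 .$$

Suppose $\chi=1$ and $H(w,\rho)\ge h$. Then $\|G(\tilde w)-G(w)\|^2\le\rho$ has probability at most $e^{-h}$. Hence $\Phi(w)\ge h-\ln2\ge h/2$. Markov's inequality and (6) finish the proof. ∎

*Proof of Theorem 3.1.* The query and time bounds follow from the parameters in Section 4. By Proposition A.1, it remains to bound $\Pr[d_{\rm eff}<r,\ H(w,\rho)\ge h]$.

Suppose $\sum_{j>r}\mu_j\ge b$. Then $\sum_j\min(\mu_j,b/r)\ge b$, because either the first $r$ terms all equal $b/r$ or no later term is truncated. So $d_{\rm eff}\ge r$. Consequently, $d_{\rm eff}<r$ implies $\sum_{j>r}\mu_j<b$.

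This eigenvalue tail is 1-Lipschitz in the trace norm. On $\mathcal E$ we therefore get $\mathrm{tail}_r(w')\le1.1b/s$. Outside probability $1/M$, we also have $\|\nabla F(w)-J\|_{HS}^2\le M\beta/s$. Thus, outside probability $2/M$, the event $d_{\rm eff}<r$ implies
$$\mathrm{tail}_r(w)\le\varepsilon:=3b/s .$$

Apply Theorem 3.4 with this $\varepsilon\ge\omega(s)$ and with $r'=\max(r,\lceil\Lambda/\varepsilon\rceil)$. We have $\ln(1+\Lambda/\varepsilon)\le\ell$ and
$$\frac{r'}s=O\Big(\frac{\beta K^2L}{s\alpha}+m\Lambda+\frac\Lambda\beta\Big),$$
with a constant depending only on $\eta$. For large $C$, we have $h\ge2$ and both terms in Theorem 3.4 are at most $1/M$. The total failure probability is at most $12/M\le\eta$. ∎

## C. Coalition Attack on an Arbitrary Scheme

The coalition takes a robust average of its copies, adds noise, and decodes the result using samples from the prior.

*Proof of Theorem 3.2.* Put $h=\beta K^2L/(C\alpha)\ge1$, and suppose $\Pr[H(w,\beta/16)\le h]>6\eta$. Let $P_j$ be the model computed by copy $j$. Set
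$$R^2=160\alpha/\eta,\qquad\lambda=32\big(h+\ln(2/\eta^2)\big)/\beta .$$
For large $C$, we have $3R/4\le\sqrt\beta/8$. Let $\Psi$ be the Huber function, equal to $a^2/2$ for $a\le R$ and to $Ra-R^2/2$ otherwise.

**The attack.** A coalition $S$ proceeds as follows.

1. Compute the minimum-norm minimizer $\bar P_S$ of $\sum_{j\in S}\Psi(\|f-P_j\|)$.
2. Form $y=\sqrt\lambda\,\bar P_S+\xi$, with $\xi$ standard Gaussian in $\mathcal H$.
3. Draw $\lceil e^h/\eta\rceil$ models from the prior, and serve the one minimizing $\|\sqrt\lambda f-y\|$.

Choose $S$ uniformly among sets of size $K$, and choose $i\in S$ uniformly.

**Stability.** Call a copy *near* if $\|P_j-F(w)\|\le R/4$. Let $\mathcal G$ be the event that at least $0.9K$ members have near copies. Two applications of Markov's inequality give $\Pr[\mathcal G]\ge1-\eta$.

On $\mathcal G$, both $S$ and $S\setminus\{i\}$ have at least $0.8K$ near copies and at most $0.1K$ others. Consider the ball of radius $3R/4$ around $F(w)$. Both objectives are $0.8K$-strongly convex there. Their outward derivative on its boundary is at least $0.4KR-0.1KR>0$, so both minimizers lie inside.

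Each summand has gradient norm at most $R$. Hence
$$\|\bar P_S-\bar P_{S\setminus\{i\}}\|\le1.25R/K.\tag{7}$$

**Usefulness.** Suppose $\mathcal G$ holds and $H(w,\beta/16)\le h$. Except with probability $e^{-1/\eta}\le\eta$, some candidate $f^*$ has $\|f^*-F(w)\|\le\sqrt\beta/4$. Then $D^*=\|f^*-\bar P_S\|\le3\sqrt\beta/8$.

A candidate $f$ that is not $\beta$-useful has $D=\|f-\bar P_S\|>7\sqrt\beta/8$. It can beat $f^*$ only if
$$2\langle\xi,f-f^*\rangle\ge\sqrt\lambda\,(D^2-D^{*2}).$$
Since $\|f-f^*\|\le D+D^*$, this has probability at most $e^{-\lambda\beta/32}$. The union over all candidates has probability at most $\eta$. So, with probability more than $3\eta$, the event $\mathcal G$ holds and the pirate is useful.

**Framing.** Call the accused host of smallest index, if there is one, the *named* host. Subtracting misses and false accusations gives
$$\Pr[\mathcal G,\ i\text{ is named}]>\eta/K .$$

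Now let $S\setminus\{i\}$ run the same attack. In this experiment $i$ is a uniformly random nonmember. It is named with probability at most $\delta/(N-K+1)\le2\delta/N$.

Condition on $S$, $i$, $w$ and the scheme's state. The two experiments differ only in the mean of $y$. On $\mathcal G$, (7) bounds the second moment of their likelihood ratio by $\exp(\lambda(1.25R/K)^2)$. Cauchy–Schwarz gives
$$\frac{\eta^2}{K^2}\le\frac{2\delta}{N}\exp\Big(\frac{8000\,\alpha\,(h+\ln(2/\eta^2))}{\eta\beta K^2}\Big).$$
Since $\ln(2K^2/\eta^2)\le L/2$, this forces
$$h+\ln(2/\eta^2)\ge\eta Ch/16000 .$$
As $h\ge1$, this is false for large $C$. ∎

*Proof of Corollary 3.3.* Apply Theorem 3.2 at tolerance $16\rho$, noting that $\alpha\le\beta\le\rho/C$. Outside probability $6\eta$,
$$H(w,\rho)>16\rho K^2L/(C\alpha).$$
For coalition size $\lfloor K/(C\sqrt\ell)\rfloor$ and $m=0$, each of the two remaining terms of $h$ in Theorem 3.1 is at most $\rho K^2L/(C\alpha)$. That theorem adds at most $\eta$ to the miss probability. ∎

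## D. Smoothness of Fully Connected Networks

**Proposition D.1.** *Consider a depth-$D$ fully connected network of width $n\ge V$, with inputs $x\in\mathbb R^n$ satisfying $|x|\le\sqrt n$. Each linear layer is $G\mapsto WG/\sqrt n$ with standard Gaussian weights, and the output is a softmax. Suppose the activation $\phi$ is $C^2$, with $|\phi(0)|,|\phi'|,|\phi''|\le1$. Then $\Lambda\le C_D$ and $\omega(s)\le C_Ds$, where $C_D$ depends only on $D$.*

*Proof of Proposition D.1.* Fix $x$. For a layer output $G$, viewed as a function of the weights, put
$$a_0=|G|/\sqrt n,\qquad a_1=\|\nabla G\|_{op},\qquad a_2=\sup_{|v|\le1}\|\nabla^2\langle v,G\rangle\|_{HS}.$$
At the input these are at most $(1,0,0)$. By the chain rule, an activation replaces them by at most
$$(1+a_0,\ a_1,\ a_2+a_1^2).$$
A linear layer with $\nu=\|W\|_{op}/\sqrt n$ replaces them by at most
$$(\nu a_0,\ a_0+\nu a_1,\ \nu a_2+\sqrt2\,a_1).$$
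For the last entry, each of the two mixed Hessian blocks has norm at most $\|\nabla G\|_{HS}/\sqrt n\le a_1$.

At the logits, all three quantities are therefore bounded by polynomials in the layer norms $\nu$ that depend only on $D$. These norms have moments bounded uniformly in $n$, because $\Pr[\|W\|_{op}>2\sqrt n+t]\le e^{-t^2/2}$ (Davidson & Szarek, 2001).

As a function of the logits, the softmax probability $p_a$ has gradient norm at most $\sqrt2p_a$ and Hessian Hilbert–Schmidt norm at most $3p_a$. Hence
$$\Gamma\le2a_1^2,\qquad\|\nabla_w^2p_w(x)\|_{HS}\le\sqrt2a_2+3a_1^2 .$$
The first bound controls $\Lambda$. Finally, Poincaré conditional on $u$ gives $\omega(s)\le2s\,\mathbb E\|\nabla^2F(w)\|_{HS}^2\le C_Ds$. ∎
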